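# Noise and Separation Capability: From Loose Matching to Strict Matching for the ICA Likelihood with Known Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In noiseless ICA, a loose matching between model and source densities can give exact separation. We study the population likelihood for square mixtures with known Gaussian sensor noise, and sources with finite moments of all orders. At every positive noise level, four standard models miss the true mixing directions for an open dense set of sources and suitable nearly orthogonal mixing matrices. They are a fixed non-Gaussian density of finite variance, logistic mixtures of bounded size, Gaussian mixtures of size at most $k$ with $k\ge2$, and all log-concave densities. We then consider any location-scale family that contains a skewed member and members of both kurtosis signs, these members having all moments. Such a family separates all bounded nonconstant sources if and only if it is weakly dense in the set of all distributions.

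## 1 Introduction

Xu, Cheung, Ruan and Amari [14] asked how well the model densities in information-theoretic ICA must match the sources. They argued from several special cases that a *loose matching* suffices, and proposed to obtain it by learning a finite mixture. Later work gave local stability conditions [1] and a matching theorem for an approximate cost [7], although spurious optima can occur [5]. The strongest support we know is due to Samworth and Yuan [10]: the likelihood over log-concave densities recovers every identifiable noiseless model with finite means, even if no source is log-concave.

The same models are used with noisy sensors, by including the noise in the likelihood [2, 8]. It is known that a misspecified latent distribution can bias a likelihood estimate [9, 12]. This leaves open whether a well chosen learned family avoids the bias, as it does in noiseless ICA. We know of no earlier characterization of such families.

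We prove two results for known Gaussian noise and sources with all moments. Theorem 1 shows that the usual families, including those of [2, 8, 10, 14], fail for generic sources and suitable mixing matrices, however small the noise. Theorem 2 treats every family that can match the signs of skewness and kurtosis by members with all moments. If such a family separates all bounded sources, it must approximate every distribution. For these families, universal separation requires *strict matching*.

## 2 Problem and the information-theoretic scheme with noise

We observe
$$\mathbf x=\mathbf A\mathbf s+\mathbf z\in\mathbb R^n,\qquad n\ge2 .$$
Here $\mathbf A$ is nonsingular, the sources $s_i$ are independent with laws $p_i$, and $\mathbf z$ is independent Gaussian noise with known nonsingular covariance. We choose coordinates in which $\mathbf z\sim N(0,\mathbf I)$. Small noise then corresponds to sources of large amplitude.

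The source laws belong to the space $\mathcal P$ of laws with all moments finite. Convergence in $\mathcal P$ means weak convergence together with convergence of every moment. Finitely supported laws are dense in $\mathcal P$. We write $\varphi_t$ for the $N(0,t)$ density, $\varphi=\varphi_1$, and $z,z'$ for independent standard normal variables.

A *family* $\mathcal G$ is a set of laws on $\mathbb R$ that is invariant under nonsingular affine maps and contains a nondegenerate law of finite variance. Let $Q_{\mathbf B,g}$ be the density of $\mathbf B\boldsymbol\xi+\mathbf z$, where the $\xi_i\sim g_i$ are independent. For nonsingular $\mathbf B$, put
$$J(\mathbf B)=\inf_{g\in\mathcal G^n}\;-E\log Q_{\mathbf B,g}(\mathbf x).\tag{1}$$
Up to the entropy of $\mathbf x$, this is the Kullback–Leibler cost of [14] with the noise included. Permuting or rescaling the columns of $\mathbf B$ does not change it.

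We say that $\mathcal G$ *passes* if $J(\mathbf A)=\inf_{\mathbf B}J(\mathbf B)$, and *fails* otherwise. Passing is a weak requirement, since it allows ties with wrong solutions.

A minimizing sequence in (1) may lose mass at infinity. We therefore use the vague closure $\widehat{\mathcal G}$, a compact set of subprobability measures. Its members of mass one form the weak closure $\overline{\mathcal G}$.

**Lemma 1.** *The infimum in (1) is a minimum over nonzero members of $\widehat{\mathcal G}$. It is continuous in $(\mathbf A,p,\mathbf B)$, and limits of minimizers are minimizers. For nonzero $g_i$, the cost is smooth in the matrices, the locations and the model noise variance. Its derivatives are jointly continuous in these variables, $p$ and $g$.*

**Proof.** Near a tuple of nonzero measures, the masses of some fixed bounded interval are bounded below. Thus, locally uniformly,
$$Q_{\mathbf B,g}(\mathbf x)\ge c\,e^{-(|\mathbf x|+K)^2/2}.\tag{2}$$
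The posterior probability that $|\mathbf x-\mathbf B\boldsymbol\xi|>|\mathbf x|+K+r$ is therefore at most $Ce^{-r^2/2}$. Each derivative of $\log Q$ is a polynomial in $\mathbf x$ and posterior moments, so it is bounded by a polynomial in $|\mathbf x|$. It is continuous in $g$, because the integrands vanish as $|\boldsymbol\xi|\to\infty$. The same holds for any positive model noise variance. This justifies taking limits and derivatives under the expectation.

If some $g_i\to0$, then $Q\to0$ locally uniformly and the cost tends to infinity. The remaining claims follow from compactness. □

In particular, failure is an open condition on $(\mathbf A,p)$. When it occurs, a whole neighbourhood of the true directions is suboptimal.

## 3 Nonlinearity and separation capability under noise

We consider the following cases.

(i) The affine copies of one non-Gaussian density of finite variance. This is a pre-fixed nonlinearity, such as the logistic one of [3] or the cubic one discussed in [14].

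(ii) Mixtures of at most $k$ logistic densities, with all parameters learned [14].

(iii) All log-concave densities [10].

(iv) Mixtures of at most $k$ Gaussian densities, $k\ge2$, with all parameters learned [2, 8].

Let $\mathbf A_\rho=\mathbf I+\rho\,\mathbf e_1\mathbf e_2^T$.

**THEOREM 1.** *In each of the cases (i)–(iv), there is an open dense set of pairs $(p_1,p_2)\in\mathcal P^2$ with the following property. Whatever the other source laws in $\mathcal P$ are, $\mathcal G$ fails at $\mathbf A_\rho$ for all sufficiently small $\rho\neq0$, or fails at $\mathbf A_\rho^T$ for all sufficiently small $\rho\ne0$.*

Dilations are homeomorphisms of $\mathcal P$, so this statement applies at every positive noise level.

The cost is additive over diagonal blocks of $\mathbf A$ and $\mathbf B$. It is therefore enough to prove failure for $n=2$. We first reduce the question to one channel.

For $s\sim p$, let $P=p*\varphi$ and
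$$F_P(t)=\min_{g\in\widehat{\mathcal G}}\;-\int P\log(g*\varphi_t),\qquad 0<t\le1.\tag{3}$$
A minimizer at $t=1$ is a *best fit* of $p$. With $q=g*\varphi$ and the nonlinearity $h=q'/q$, define
$$D(p,g)=\int P\,\frac{q''}{q}=E\big[(h'+h^2)(s+z)\big].$$
The equation $D=0$ is the information equality for a location parameter [12]. Call $p$ *unbalanced* if $D(p,g)\ne0$ for every best fit $g$. By Lemma 1, which also holds for one channel, the unbalanced laws form an open set.

**Lemma 2.** *For any family, if $p_1$ is unbalanced and $p_2$ is nondegenerate, then the family fails at $\mathbf A_\rho$ for all sufficiently small $\rho\ne0$.*

**Proof.** Fix nonzero $g_1,g_2$. Put $q=g_1*\varphi$, $\ell=\log q$, $q_2=g_2*\varphi$ and $u=s_1+z_1$. The observations are $x_1=u+\rho s_2$ and $x_2=s_2+z_2$.

Let $m,v,\tau$ be the mean, variance and third cumulant of the posterior law $\varphi(x_2-\xi)g_2(d\xi)/q_2(x_2)$. They are functions of $x_2$, with $m=x_2+q_2'/q_2$ and $v=m'$. Put $c=Em$, and consider
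$$Q_\beta(\mathbf x)=\int q\big(x_1-\rho c-\beta(\xi-c)\big)\,\varphi(x_2-\xi)\,g_2(d\xi).$$
This is the model with matrix $\mathbf A_\beta$ and a translate of $g_1$. At $\beta=\rho$ it equals $Q_{\mathbf A_\rho,g}$.

With $y=u+\rho(s_2-c)-\beta(m-c)$, Taylor expansion gives
$$\log Q_\beta=\log q_2(x_2)+\ell(y)+\frac{\beta^2v}{2}\frac{q''}{q}(y)-\frac{\beta^3\tau}{6}\frac{q'''}{q}(y)+O(\beta^4).$$
Since $u$ is independent of $(s_2,x_2)$ and $E(m-c)=0$, we obtain
$$\partial_\beta E\log Q_\beta\big|_{\beta=\rho}=\rho\,\Gamma_1(g)+\rho^2\,\Gamma_2(g)+O(\rho^3),\tag{4}$$
where
$$\Gamma_1=D(p_1,g_1)\,Ev-E\ell''\;E[(s_2-m)(m-c)],\tag{5}$$
$$\Gamma_2=-\tfrac12E\ell'''\;E[(s_2-m)^2(m-c)]+C_1\,E(q''/q)'+C_2\,E(q'''/q).\tag{6}$$
Here $\ell$, $q$ and their derivatives are evaluated at $u$. The constants
$$C_1=E[v(s_2-m)-v(m-c)/2],\qquad C_2=-E\tau/2$$
depend only on the second channel. By Lemma 1, the remainder in (4) is locally uniform in $g$.

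Suppose that the family passes along a sequence of nonzero $\rho\to0$. Let $g^\rho$ attain $J(\mathbf A_\rho)$. Then (4) vanishes at $g^\rho$. A limit point $g$ is a pair of best fits with $\Gamma_1(g)=0$.

Stationarity of $g_2$ under dilation about $c$ gives $E[(x_2-m)(m-c)]=Ev$. Gaussian integration by parts gives $E[z_2(m-c)]=Em'=Ev$. Subtracting shows that the last factor in (5) is zero. Hence
$$D(p_1,g_1)\,Ev=0.$$

It remains to show that $Ev>0$, that is, that $g_2$ is not concentrated at a point. Assume $Es_2=0$, so that the best such measure is $\delta_0$. Take $\xi$ with law in $\mathcal G$, mean zero and variance one. The function
$$\varepsilon^{-2}\log\frac{E\varphi(x-\varepsilon\xi)}{\varphi(x)}$$
is at least $-1/2$ by Jensen's inequality, and tends to $(x^2-1)/2$. Since $Ex_2^2>1$, Fatou's lemma shows that $\varepsilon\xi$ fits better than $\delta_0$ for small $\varepsilon$. Thus $Ev>0$ and $D(p_1,g_1)=0$, a contradiction. □

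The next lemma uses the fact that, on one channel, part of the noise can be counted as part of the source. Let $p^t$ be the law of $(s+\sqrt{1-t}\,z')/\sqrt t$.

**Lemma 3.** *If none of the laws $p^t$, $t_0\le t\le1$, is unbalanced, then $F_P$ is constant on $[t_0,1]$.*

**Proof.** The law $P$ is the dilation of $p^t*\varphi$ by $\sqrt t$. The minimizers in (3) are therefore the dilated best fits of $p^t$. We have $\partial_t(g*\varphi_t)=\frac12(g*\varphi_t)''$. So at each $t$ there is a minimizer whose cost has zero derivative in $t$.

By Lemma 1, $F_P$ is Lipschitz on $[t_0,1]$. Wherever it is differentiable, its derivative equals that of the cost of any minimizer. Hence $F_P'=0$ almost everywhere. □

**Lemma 4.** *Suppose that a nonempty open set $U\subset\mathcal P$ contains no unbalanced law. Then there are $p\in U$ with infinitely many atoms, a best fit $g$ of $p$, and $t<1$, such that $g^+=g*\varphi_{1-t}$ belongs to $\widehat{\mathcal G}$ and attains $F_P(t)$.*

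**Proof.** By Lemma 3 and continuity of $(p,t)\mapsto p^t$, there is $t<1$ such that $F_P(t)=F_P(1)$ on a nonempty open subset of $U$. Choose a law $\sum_jw_j^0\delta_{y_j}$ in this subset, with positive weights and a bounded infinite sequence of distinct atoms.

Let each $w_j$ vary in $((1-\delta)w_j^0,(1+\delta)w_j^0)$, and extend (3) to unnormalized weights by homogeneity. For small $\delta$, the equality $F_P(t)=F_P(1)$ holds throughout this cube. Moreover,
$$F_P(t)=\min_g\sum_jw_jf_{g,t}(y_j),\qquad f_{g,t}(y)=-E\log(g*\varphi_t)(y+z).$$
This is concave in each weight. By Fubini's theorem for the product of uniform measures, there is a point of the cube where every partial derivative exists. Normalize it to obtain $p$.

Let $g$ and $g^+$ be minimizers there, at $1$ and at $t$. Both $f_{g,1}(y_j)$ and $f_{g^+,t}(y_j)$ equal the $j$th partial derivative. These two functions are entire and the $y_j$ accumulate, so the functions coincide. Gaussian convolution is injective on functions of polynomial growth. Therefore $g*\varphi=g^+*\varphi_t$, and $g^+=g*\varphi_{1-t}$. □

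**Proof of Theorem 1, cases (i)–(iii).** By Lemma 2, it suffices to show that unbalanced laws are dense. Otherwise, take $p,g,g^+,t$ from Lemma 4. The measure $g^+$ has a positive density that extends to an entire function.

*Case (i).* The nonzero members of $\widehat{\mathcal G}$ are affine copies of the given density and unit point masses. If $g$ were a point mass, $g^+$ would be Gaussian, which is impossible. So $g^+$ is an affine copy of $g$. The characteristic function $\chi$ of $g$ then satisfies
$$|\chi(\alpha\omega)|=|\chi(\omega)|\,e^{-(1-t)\omega^2/2}$$
for some positive $\alpha\ne1$. The function
$$|\chi(\omega)|\exp\frac{(1-t)\omega^2}{2(\alpha^2-1)}$$
is invariant under $\omega\mapsto\alpha\omega$ and continuous at zero, so it equals one. By Cramér's decomposition theorem $g$ is Gaussian, a contradiction.

*Case (ii).* Members of $\widehat{\mathcal G}$ are finite nonnegative combinations of logistic densities and point masses, and $g^+$ has no point masses. A logistic density of steepness $b>0$ has complex double poles, each with leading coefficient $-1/b$. Such poles cannot cancel in a positive combination. So the density of $g^+$ is not entire, a contradiction.

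*Case (iii).* The maximum of a log-concave density times its standard deviation is at most one. Hence a sequence of log-concave laws with a nonzero vague limit is tight. So $g$ and $g^+$ are log-concave probability laws.

The function $\log g^+$ is smooth and not affine, so its second derivative is negative on some compact interval $I$. We may perturb $g^+$, with either sign, by a small multiple of any smooth function supported in $I$ with integral zero. With $q=g*\varphi=g^+*\varphi_t$, stationarity says that
$$y\longmapsto\int\frac{P(x)}{q(x)}\,\varphi_t(x-y)\,dx$$
is constant on $I$. This function is entire, by (2) and $t<1$. It is therefore constant everywhere, and uniqueness of Laplace transforms makes $P/q$ constant. Thus $p=g$. But a log-concave law cannot have infinitely many atoms. □

## 4 Learned mixtures and general families

Gaussian mixtures need a further argument. Increasing all component variances together has the same effect as adding noise. So $D=0$ whenever the fitted variances are positive, and we must use the second term of (4).

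**Proof of Theorem 1, case (iv).** Call a law *regular* if it has a unique best fit, this fit has $k$ distinct components with positive weights and variances, and the Hessian of the cost in the $3k-1$ parameters is positive definite. Regularity is an open condition, by Lemma 1 and identifiability of Gaussian mixtures. The best fit of a nearby law is the unique nearby critical point.

*Step 1: regular pairs with $\Gamma_2\ne0$ fail.* By the implicit function theorem, the parameters $\theta(\rho)$ attaining $J(\mathbf A_\rho)$ are smooth near zero. The coefficient of $\rho$ in $E\log Q_{\mathbf A_\rho,g}$ is
$$E\ell'(u)\cdot E(s_2-m).$$
Both factors vanish at the best fits, by stationarity in location. So the gradient of their product vanishes, and $\theta(\rho)=\theta(0)+O(\rho^2)$.

At the best fits, $\Gamma_1=D\,Ev=0$. Hence (4), evaluated at $\theta(\rho)$, equals $\rho^2\Gamma_2+O(\rho^3)$, with $\Gamma_2$ taken at the best fits. If $\Gamma_2\neq0$, the family fails for all small $\rho\ne0$. This is an open condition on the pair.

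Now let $U_1,U_2$ be nonempty open sets of nondegenerate laws. If either contains an unbalanced law, Lemma 2 applies, possibly with the channels exchanged. Assume that neither does. We shall find a regular pair in $U_1\times U_2$ with $\Gamma_2\ne0$.

*Step 2: each $U_i$ contains a regular law with positive continuous density.* Take $p\in U_i$ with compact infinite support, and a best fit $g$. It has mass one, since normalizing lowers the cost. For $t<1$ close to one, $p^t\in U_i$. By Lemma 3, the dilation $\tilde g$ of $g*\varphi_{1-t}$ by $t^{-1/2}$ is a best fit of $p^t$. All its variances are positive.

Put $\tilde P=p^t*\varphi$ and $\tilde q=\tilde g*\varphi$. If $\tilde g$ had fewer than $k$ distinct components, we could mix in any point mass. This gives the usual gradient condition [6],
$$\int\frac{\tilde P(x)}{\tilde q(x)}\,\varphi(x-y)\,dx\le1\quad\text{for all }y.$$
Integrating against $p^t$ gives $\int\tilde P^2/\tilde q\le1$. Then $\tilde P=\tilde q$ and $p=g$, which the choice of support excludes.

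For small $\alpha>0$, the law $(1-\alpha)p^t+\alpha\tilde g$ lies in $U_i$ and has the unique best fit $\tilde g$. Its Hessian is at least $\alpha$ times the Fisher information of $\tilde q$. This is positive definite, because distinct Gaussian densities are linearly independent over the polynomials.

*Step 3: perturbations.* We perturb this law by small functions $\eta\in C_c(-1,1)$ with integral zero. Suppose that $f_1,\dots,f_N$ are linearly independent continuous functions of polynomial growth. Then the functionals
$$\eta\longmapsto\int(\eta*\varphi)f_j$$
are independent on $C_c(-1,1)$, because the analytic functions $f_j*\varphi$ are independent on every interval.

Apply this to the constant $1$ and the parameter scores of the fitted density $q$. A small perturbation can then make any sufficiently close parameter value critical, and hence the best fit.

We can thus arrange that $q$ has a simple complex zero. Indeed, $q$ divided by its first Gaussian component has the form $w_1+\psi$, where $\psi$ is entire and nonconstant. By Picard's theorem $\psi$ omits at most one value, and it has only countably many critical values. It suffices to vary $w_1$ slightly and renormalize. Do this on both channels.

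*Step 4: making $\Gamma_2$ nonzero.* Gaussian integration by parts gives
$$E[(s_2-m)^2(m-c)]=EW(x_2),$$
$$W=(x-m)^2(m-c)-2\big((x-m)(m-c)\big)'+(m-c)+m''.$$
At a simple zero of $q_2$, the function $m$ has a simple pole with residue one. So $W$ has a triple pole with coefficient $1-4+2=-1$. The constant $1$, the function $m$ and the parameter scores have at most simple poles there. By Step 3, we can perturb $p_2$ so that its best fit and $c$ are unchanged and $EW\ne0$.

At a simple zero of the first fitted density $q$, the function $\ell'''$ has a triple pole. The constant $1$, the parameter scores, $(q''/q)'$ and $q'''/q$ have poles of order at most two. We can therefore perturb $p_1$ to change $E\ell'''$ while keeping its best fit and all other factors in (6). This gives $\Gamma_2\ne0$. □

One may hope that a different family would do better. The next theorem needs no parametrization or smoothness of the family. Kurtosis here means the fourth cumulant.

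**THEOREM 2.** *Let $n\ge2$. Suppose that $\mathcal G\cap\mathcal P$ contains a law with nonzero skewness, a law with positive kurtosis and a law with negative kurtosis. The following are equivalent.*

*(a) $\mathcal G$ passes for all bounded nonconstant sources and all $\mathbf A$ in some neighbourhood of $\mathbf I$.*

*(b) $\mathcal G$ is weakly dense in the set of all laws on $\mathbb R$.*

*(c) For every nonsingular $\mathbf A$ and all nonconstant sources in $\mathcal P$, at most one of them Gaussian, the minimizers of $J$ are exactly the matrices obtained by permuting and rescaling the columns of $\mathbf A$.*

**Proof.** Under (b), $J(\mathbf A)$ equals the entropy of $\mathbf x$, the least possible value. At any minimizer, $\mathbf B\boldsymbol\xi$ and $\mathbf A\mathbf s$ have the same law. The identifiability theorem [4] states that an invertible linear map of such sources has independent outputs only if it is a scaled permutation. This gives (c). Clearly (c) implies (a).

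Assume (a). By continuity, $\mathcal G$ passes near $\mathbf I$ for all sources in $\mathcal P$, including constant ones. By Lemma 2, no law is unbalanced. Lemma 3 then gives
$$F_P(t)=F_P(1)\qquad\text{for all }p\in\mathcal P,\ 0<t\le1.\tag{7}$$
Put $\mathcal C=\overline{\mathcal G}\cap\mathcal P$.

*Step 1: $\mathcal C$ is closed under convolution.* Let $g_1,g_2\in\mathcal C$. Take $\mathbf A=\mathbf I$, $s_1\sim g_1*g_2$, and all other sources zero. Consider the model with columns $\mathbf e_1,\mathbf e_1+\delta\mathbf e_2,\mathbf e_3,\dots$ and laws $g_1,g_2,\delta_0,\dots$. By joint convexity, its Kullback–Leibler cost is at most $\delta^2E\xi_2^2/2$, which tends to zero.

Since $\mathcal G$ passes, the minimizer at $\mathbf B=\mathbf I$ is an exact fit. Hence $g_1*g_2\in\mathcal C$. By the central limit theorem, $\mathcal C$ also contains all Gaussian laws.

*Step 2: signs of cumulants give arbitrary values.* Let
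$$S_R=\{(\kappa_3(g),\dots,\kappa_R(g)):g\in\mathcal C\}.$$
This set is closed under addition and under the dilations $\kappa_r\mapsto a^r\kappa_r$. We claim that $S_R=\mathbb R^{R-2}$ if every coordinate takes both signs.

This is clear for $R=3$. Assume it for $R-1$. For $3\le r<R$, choose a member whose cumulants of orders $3,\dots,R-1$ vanish except for $\kappa_r=\pm1$. Add $M$ independent copies, each scaled by $(|b|/M)^{1/r}$. With the proper sign, the sum has $\kappa_r=b$ and $\kappa_R=O(M^{1-R/r})$.

We can thus cancel the cumulants of orders $3,\dots,R-1$ of any member, with an arbitrarily small change in $\kappa_R$. So $S_R$ contains points on both halves of the last coordinate axis. By dilation it contains the whole axis, and the claim follows.

*Step 3: if $R=2d\ge4$ and $S_R=\mathbb R^{R-2}$, then $\mathcal C$ contains every law with at most $d$ atoms.* Let $s$ have such a law. Choose $\xi$ with law in $\mathcal C$ and the same cumulants of orders $3,\dots,R$. After adding a Gaussian variable and translating, we may assume that $\xi$ has the same first $R$ moments as $X=s+\sqrt\gamma\,z'$, for some $\gamma\ge0$.

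Put $t=1-\gamma\varepsilon^2$. Let $P$ be the law of $\varepsilon s+z$, which is also that of $\varepsilon X+\sqrt t\,z$. Let $Q$ be the law of $\varepsilon\xi+\sqrt t\,z$. Then
$$\mathrm{KL}(P\|Q)=O(\varepsilon^{2R+2}).\tag{8}$$

This is a moment matching estimate of the kind used in [13], and we include its proof. Rescale $P$ and $Q$ by $t^{-1/2}$ and put $a=\varepsilon/\sqrt t$. Let $Q^\circ$ be obtained from $Q$ by conditioning on $|\xi|\le1/a$. The discarded probability and the changes in the first $R$ moments are $O(a^N)$ for every $N$.

The Taylor remainder of $\varphi(x-y)/\varphi(x)$ after degree $R$ in $y$ is at most
$$C|y|^{R+1}(1+|x|+|y|)^{R+1}e^{x^2/16+4y^2}.$$
The variable $X$ has Gaussian tails and the conditioned $a\xi$ is bounded by one. Hence, for small $a$,
$$|P-Q^\circ|\le Ca^{R+1}e^{x^2/8}\varphi(x),\qquad Q^\circ\ge e^{-|x|-1/2}\varphi(x).$$
It follows that $\mathrm{KL}(P\|Q^\circ)\le\int(P-Q^\circ)^2/Q^\circ=O(a^{2R+2})$. Since $Q\ge(1-O(a^N))Q^\circ$, we obtain (8).

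Return to the original scale. The model $Q$ uses noise variance $t\le1$. By (7), some $g_\varepsilon\in\widehat{\mathcal G}$ fits $P$ at least as well with noise variance one. Pinsker's inequality, with any missing mass placed at an extra point, gives
$$\|P-g_\varepsilon*\varphi\|_1=O(\varepsilon^{R+1}).$$
The Fourier transforms of $g_\varepsilon$ and of the law of $\varepsilon s$ therefore differ by $O(\varepsilon^{R+1})$ on bounded intervals.

Let $w(y)=(\sin y/y)^{R+2}$, so $0\le w\le1$. For $0\le j\le R$, the function $y^jw(y)$ is integrable and has a compactly supported Fourier transform. Consequently
$$\int(y/\varepsilon)^jw(y)\,g_\varepsilon(dy)=E[s^jw(\varepsilon s)]+O(\varepsilon^{R+1-j})\longrightarrow Es^j.$$

Let $\nu_\varepsilon$ be the image of $w\,g_\varepsilon$ under $y\mapsto y/\varepsilon$. Its moments of orders $0,\dots,R$ converge to those of $s$. In particular, the $\nu_\varepsilon$ are tight and
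$$\int\prod_i(y-y_i)^2\,\nu_\varepsilon(dy)\longrightarrow0,$$
where the $y_i$ are the atoms of $s$. Every limit is supported on these atoms, and the moments of orders below $d$ determine its weights. Thus $\nu_\varepsilon$ converges to the law of $s$.

The dilation of $g_\varepsilon$ by $1/\varepsilon$ dominates $\nu_\varepsilon$ and has mass at most one. It has the same limit, so the law of $s$ belongs to $\mathcal C$.

*Step 4: conclusion.* By hypothesis and reflection, $\kappa_3$ and $\kappa_4$ each take both signs on $\mathcal C$. Steps 2 and 3, with $R=4$, put all two-point laws in $\mathcal C$.

The $r$th cumulant of a Bernoulli law with log-odds $\theta$ is $\Lambda^{(r)}(\theta)$, where $\Lambda(\theta)=\log(1+e^\theta)$. For $r\ge3$, the function $\Lambda^{(r-1)}$ is not identically zero and tends to zero at both ends of the line. Its derivative therefore takes both signs.

Steps 2 and 3 now apply to every even $R$. So $\mathcal C$ contains every finitely supported law, which proves (b). □

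The log-concave family satisfies the hypothesis of Theorem 2 and is not dense. Without noise it nevertheless satisfies (c) [10]. The need for strict matching is thus caused by the noise.

## 5 Example

We give explicit sources for case (i). Take the logistic density, whose nonlinearity is $h(y)=-T$ with $T=\tanh(y/2)$. Let each source be symmetric, nonconstant, in $\mathcal P$, and equal to zero with probability at least $2/3$. Sparse Bernoulli–Gaussian signals are of this kind.

Without noise, the one-channel fit is unique by strict convexity. Its output $y$ is a multiple of the source, with $E[yT]=1$ and $ET^2<1/3$. The Cauchy–Schwarz inequality gives
$$E[-h'(y)]\,Ey^2\ \ge\ \frac{1-ET^2}{2\,ET^2}\ >\ 1.$$
So the separating solution satisfies the stability condition of [1].

Now add noise of variance $\sigma^2$ to the data and to the model. A log-concave density with mean $\mu$ and standard deviation $b$ is at most $Cb^{-1}e^{-c|y-\mu|/b}$. This bound keeps the fitted locations bounded, and the fitted scales bounded above and away from zero, as $\sigma\to0$. The best fits therefore converge to the noiseless fit. In the units of that fit, $D$ tends to
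$$E[h'+h^2]=\tfrac12(3ET^2-1)<0.$$
Each source is thus unbalanced for every sufficiently small $\sigma>0$. By Lemma 2, the noisy likelihood misses the true directions at $\mathbf A_\rho$ for all sufficiently small $\rho\ne0$.

## 6 Conclusion

With known Gaussian noise, the four families of Theorem 1 lose exact separation for generic sources at suitable nearly orthogonal mixing matrices, at every noise level. Among the families of Theorem 2, only the dense ones separate all bounded sources.

The results concern exact recovery by the population likelihood, and do not say that the error is large. The failures supplied by Theorem 2 may involve sources weaker than the noise, a restriction that Theorem 1 does not have. We have not treated a learned noise covariance. Criteria other than the likelihood can be insensitive to Gaussian noise, as cumulant methods are [11].

## References

[1] S.-I. Amari, T.-P. Chen and A. Cichocki, Stability analysis of learning algorithms for blind source separation, *Neural Networks* **10** (1997) 1345–1351.

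[2] H. Attias, Independent factor analysis, *Neural Computation* **11** (1999) 803–851.

[3] A. J. Bell and T. J. Sejnowski, An information-maximization approach to blind separation and blind deconvolution, *Neural Computation* **7** (1995) 1129–1159.

[4] P. Comon, Independent component analysis, a new concept?, *Signal Processing* **36** (1994) 287–314.

[5] F. Ge and J. Ma, Spurious solution of the maximum likelihood approach to ICA, *IEEE Signal Processing Letters* **17** (2010) 655–658.

[6] B. G. Lindsay, *Mixture Models: Theory, Geometry and Applications*, Institute of Mathematical Statistics, 1995.

[7] Z.-Y. Liu, K.-C. Chiu and L. Xu, One-bit-matching conjecture for independent component analysis, *Neural Computation* **16** (2004) 383–399.

[8] E. Moulines, J.-F. Cardoso and E. Gassiat, Maximum likelihood for blind separation and deconvolution of noisy signals using mixture models, *Proc. ICASSP* (1997) 3617–3620.

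[9] J. M. Neuhaus, W. W. Hauck and J. D. Kalbfleisch, The effects of mixture distribution misspecification when fitting mixed-effects logistic models, *Biometrika* **79** (1992) 755–762.

[10] R. J. Samworth and M. Yuan, Independent component analysis via nonparametric maximum likelihood estimation, *Annals of Statistics* **40** (2012) 2973–3002.

[11] J. Voss, L. Rademacher and M. Belkin, Fast algorithms for Gaussian noise invariant independent component analysis, *Advances in Neural Information Processing Systems* **26** (2013).

[12] H. White, Maximum likelihood estimation of misspecified models, *Econometrica* **50** (1982) 1–25.

[13] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, *Annals of Statistics* **48** (2020) 1981–2007.

[14] L. Xu, C. C. Cheung, J. Ruan and S.-I. Amari, Nonlinearity and separation capability: further justification for the ICA algorithm with a learned mixture of parametric densities, *Proc. ESANN* (1997) 291–296.
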